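# How Wide a Gap Can Relative Consistency Create?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kłopotek introduced relative consistency to reconcile $k$-means with Kleinberg's clustering axioms. Its transformations are meant to be unable to split a cluster into well separated parts. We show that they can, and we determine by how much. Call the squared gap of a partition, divided by twice its $k$-means cost, its *width*. Kłopotek's variational separation means width above $1$. If a metric cluster of $n$ points has no variational separation, the largest width that a relative consistency transformation can give to a partition of it into $k\ge3$ parts is
$$(1+o(1))\,\frac{(2n)^{k-2}}{(k-1)^{k-1}}$$
for fixed $k$. Data on a line reach this bound. We then show that no rule for choosing $k$ avoids the problem. A scale-invariant, relatively consistent function that approximates the $k$-means optimum within any finite factor can be rich for partitions into at most two clusters, but not for partitions into at most three. Finally, we give a separation criterion that these transformations cannot create, and use it to restore the axioms on clusterable data.

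## 1 Introduction

Kleinberg [7] proved that no clustering function is rich, scale-invariant and consistent. A common diagnosis is that consistency permits too much. When the distances inside a cluster may shrink arbitrarily, the cluster can break into pieces that a reasonable algorithm ought to report.

Kłopotek [9] therefore proposed *relative consistency*. Seen from each point of a cluster, the distances to the other points must keep their order, and their ratios may only move towards $1$. He combined this axiom with a version of $k$-means that chooses $k$ by looking for wide gaps. The combination rests on the claim that a cluster without a wide gap cannot acquire one. The same claim is needed if the transformations are to generate correctly labelled test data.

The axiom, however, compares only distances that share an endpoint, whereas a gap is measured against the cost of all clusters together. So we ask how wide a gap can arise in a cluster that had none.

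Section 2 recalls the setting and earlier work. Section 3 gives a six-point Euclidean counterexample to the claim, and a formula for the widest gap obtainable from given data. Section 4 solves the extremal problem for metric data. Section 5 shows that the same mechanism defeats every rule for choosing $k$. Section 6 shows what can be retained, and Section 7 concludes.

The main contributions are the sharp bound of Theorem 8 and the impossibility results of Theorems 10 and 11. Theorems 13–15 match the latter with positive results.

## 2 Previous Work

Let $S$ be a set of $n$ points. A *pseudo-distance* on $S$ is a symmetric function $d$ that is zero on the diagonal and positive elsewhere. It is *Euclidean* if it comes from an embedding into a Euclidean space of some dimension. An *ultrametric* satisfies $d(x,z)\le\max\{d(x,y),d(y,z)\}$. Every finite ultrametric is Euclidean (Lemin [13]).

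The $k$-means cost of a set $C$ and of a partition $\Gamma$ is
$$Q(C,d)=\frac1{|C|}\sum_{\{x,y\}\subseteq C}d(x,y)^2,\qquad Q(\Gamma,d)=\sum_{C\in\Gamma}Q(C,d).$$
For Euclidean $d$, the value $Q(C,d)$ is the least sum of squared distances from $C$ to one centre, so it cannot decrease when $C$ is enlarged. The $k$-means optimum is taken over all partitions into $k$ non-empty sets.

A clustering function $f$ maps pseudo-distances on $S$ to partitions of $S$. It is *scale-invariant* if $f(\alpha d)=f(d)$ for all $\alpha>0$. Kleinberg's consistency asks that the output survive any shrinking of distances within its clusters and any stretching of distances between them. He showed that centroid-based clustering with fixed $k$ violates it [7].

Several ways around his results are known. Ben-David and Ackerman [4] axiomatize quality measures instead of functions. Cohen-Addad, Kanade and Mallmann-Trenn [5] require consistency only when the optimal number of clusters stays the same. Strazzeri and Sánchez-García [14] admit only monotonic transformations. Kuroda et al. [12] satisfy analogues of all three axioms with hierarchical output.

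Closest to our subject are restrictions on how a cluster shrinks. Kłopotek and Kłopotek [11, Property 25] consider *convergent* transformations, which preserve the order and contract the ratio of any two distances. Kłopotek [10] combines a restriction of this kind with wide gaps. In [9] the restriction applies only to distances with a common endpoint. The same distinction appears in ordinal embedding, where Kleindessner and von Luxburg [8] and Arias-Castro [2] pass between the two kinds of comparison by chains of adjacent pairs. We use such chains in Theorem 3.

A function is *range-$k_x$ rich* [9] if it attains every partition into at most $k_x$ clusters, each with at least two points. Theorems 5, 6, 13 and 14 of [9] assert that two $k$-means procedures are scale-invariant, range-$k_x$ rich and relatively consistent. For the second procedure, the transformations must also not lower the smallest distance. We show that these consistency assertions fail. The theorems of [9] on the optimality and preservation of a separated partition with fixed $k$ are not affected. We know of no earlier bound on the gaps that relative consistency can create.

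## 3 Gaps Created by Flattening

We first put the concepts of [9] in quantitative form.

**Definition 1.** The *gap* $g(\Gamma,d)$ is the smallest distance between points of different clusters of $\Gamma$. A partition is *proper* if it has at least two clusters and no singleton. The *width* of a proper partition is
$$w(\Gamma,d)=\frac{g(\Gamma,d)^2}{2Q(\Gamma,d)}.$$
A proper partition is a *variational separation* if its width exceeds $1$. It is a *residual separation* if $g(\Gamma,d)^2>2Q(\Gamma,d)-(n-|\Gamma|-1)\sigma^2$, where $\sigma$ is the smallest distance between distinct points.

A variational separation is the $k$-means optimum for $k=|\Gamma|$ [9, Theorem 1]. Indeed, any other partition into $k$ sets has a cluster of some size $m\ge2$ containing at least $m-1$ pairs separated by $\Gamma$. That cluster alone costs at least $g(\Gamma,d)^2/2$.

**Definition 2.** A pseudo-distance $d'$ is a *flattening* of $d$ if, for all distinct $x,y,z$,
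$$d(x,y)\le d(x,z)\quad\Longrightarrow\quad 1\le\frac{d'(x,z)}{d'(x,y)}\le\frac{d(x,z)}{d(x,y)}.\tag{1}$$
It is a *relative consistency transformation* of $d$ for $\Gamma$ if on each cluster it is a flattening with $d'\le d$, and between clusters $d'\ge d$. A function $f$ is *relatively consistent* if $f(d')=f(d)$ for every such transformation of $d$ for $f(d)$.

Width is unchanged by scaling, so the requirement $d'\le d$ does not limit the widths obtainable inside a cluster. In this section and the next, $S$ plays the role of the cluster being transformed. We will use the following fact repeatedly.

**Theorem 1.** *If $d$ is a metric, then $\operatorname{diam}(C)^2\le 2Q(C,d)$.*

*Proof.* Fix distinct $x,y\in C$. Every other $z\in C$ satisfies $d(x,z)^2+d(z,y)^2\ge d(x,y)^2/2$. Hence the sum of squared distances over all pairs is at least $|C|\,d(x,y)^2/2$. ∎

For a partition $\{A,B,C\}$ of $S$, let $u(a,b,c,h)$ be the pseudo-distance equal to

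- $a$ inside $A$ and inside $B$,
- $b$ between $A$ and $B$,
- $c$ inside $C$,
- $h$ between $A\cup B$ and $C$.

It is an ultrametric when $a\le b\le h$ and $c\le h$.

**Theorem 2.** *Let $A,B,C$ have two points each, and put $d=u(1,4,5,7)$ and $d'=u(1,4,3,4)$. Both are Euclidean, and $d'\le d$ is a flattening of $d$ with the same smallest distance. There is no variational or residual separation under $d$, but $\{A,B,C\}$ is both under $d'$.*

*Proof.* Seen from $A\cup B$, the distances $(1,4,7)$ become $(1,4,4)$. Seen from $C$, the distances $(5,7)$ become $(3,4)$, and $4/3\le7/5$. So (1) holds. Under $d'$, the partition $\{A,B,C\}$ has $2Q=11$ and squared gap $16$.

Under $d$, either kind of separation requires $g^2>2Q-3$. The partition $\{A\cup B,C\}$ has $2Q=58$ and $g^2=49$. Every other proper partition splits $A\cup B$, so $g^2\le16$. It also has a cluster of diameter at least $5$, so $2Q\ge25$. ∎

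Thus, with $k_x=3$, both procedures of [9] should return one cluster for $d$ and three for $d'$. The example does not depend on the one-cluster output. Add two points at mutual distance $1$ and at distance $100$ from the others, and take $k_x=4$. Then two clusters turn into four.

The argument in [9] compares the shrinkage of a distance inside a subcluster with that of the gap between subclusters. These two pairs of points need not share an endpoint. Condition (1) relates them only through a chain, and the next theorem says exactly what such chains force.

Fix a proper partition $\Gamma$. For a pair of points $p$, put
$$\hat d(p)=\max\ \prod_{i=1}^{\ell}\min\Big\{1,\frac{d(p_i)}{d(p_{i-1})}\Big\}.$$
The maximum is over sequences of pairs $p_0,\dots,p_\ell=p$, with $\ell\ge0$, in which $p_0$ is separated by $\Gamma$ and consecutive pairs share a point. No factor exceeds $1$, so the maximum exists. After taking logarithms it is a shortest-path computation.

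**Theorem 3.** *The largest width of $\Gamma$ under a flattening of $d$ is $1/(2Q(\Gamma,\hat d))$, and $\hat d$ attains it.*

*Proof.* Condition (1) is equivalent to
$$d'(p')\ge d'(p)\min\{1,d(p')/d(p)\}\tag{2}$$
for all pairs $p,p'$ sharing a point. Extending an optimal sequence by one pair shows that $\hat d$ satisfies (2). Also $\hat d=1$ on separated pairs, so its gap is $1$. Conversely, scale any flattening $d'$ to have gap $1$. Applying (2) along a sequence gives $d'\ge\hat d$, hence $Q(\Gamma,d')\ge Q(\Gamma,\hat d)$. ∎

Without the triangle inequality, the width that can be created is unbounded.

**Theorem 4.** *For any $t,w>0$, there is a pseudo-distance on five points under which all proper partitions have width at most $t$, and a flattening of it under which some bipartition has width at least $w$.*

*Proof.* Let $\Gamma=\{\{a,x,y\},\{b,c\}\}$ and $L,T>1$. Put $d(a,x)=d(a,y)=d(b,c)=1$ and $d(x,y)=T$. Let $b$ and $c$ be at distance $L$ from $a$, and at distance $LT$ from $x$ and $y$. The function equal to $1$ inside the clusters and $L$ between them is a flattening. It gives $\Gamma$ width $L^2/3$.

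Under $d$, the pairs of length at most $L$ form a connected graph, so every gap is at most $L$. The sets $\{a,x\}$ and $\{a,y\}$ cannot both be clusters. Hence every proper partition has a cluster containing a pair of length at least $T$, and its width is at most $3L^2/(2T^2)$. Choose $L$ large, and then $T$. ∎

## 4 The Widest Gap in a Metric Space

Now assume that the original data form a metric space. The flattened data may still be any pseudo-distance.

**Definition 3.** A metric is *$t$-inseparable* if all its proper partitions have width at most $t$. Let $W_t(n,k)$ be the supremum of $w(\Gamma,d')$ over $t$-inseparable metrics $d$ on $n$ points, flattenings $d'$ of $d$, and proper partitions $\Gamma$ into $k$ clusters.

The case $t=1$ is that of data with no variational separation. We first show that a partition that is wide after flattening consists of clusters that were already small compared with their own distance to the rest.

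**Theorem 5.** *Let $d$ be a metric, $d'$ a flattening of $d$, and $\Gamma=\{C_1,\dots,C_k\}$ a proper partition. Put $w=w(\Gamma,d')$, $r=\sqrt{2Q(\Gamma,d)}$ and $g_i=d(C_i,S\setminus C_i)$. Then*
$$\sqrt w\le1+\frac{\max_i g_i}{r}.\tag{3}$$
*If $w>1$ and $\theta=\exp(1/\sqrt w)-1$, then the $d$-diameter of each $C_i$ is at most $2\theta g_i$.*

*Proof.* Scale $d'$ so that its gap is $1$. Then $2Q(\Gamma,d')=1/w$. For $x\in C_i$, let $\gamma(x)=d(x,S\setminus C_i)$. Apply (2) with $p$ joining $x$ to its nearest point outside $C_i$. This gives
$$d'(x,y)\ge\min\{1,d(x,y)/\gamma(x)\}\qquad(x,y\in C_i).\tag{4}$$
By Theorem 1, $d(x,y)\le r$ and $\gamma(x)\le g_i+r$. Therefore $d'\ge d/(r+\max_i g_i)$ inside every cluster. Summing squares gives (3).

For the second claim we use the distance-ratio metric of Gehring and Osgood [6], in Vuorinen's form [15]:
$$J(x,y)=\log\Big(1+\frac{d(x,y)}{\min\{\gamma(x),\gamma(y)\}}\Big)\qquad(x,y\in C_i).$$
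It satisfies the triangle inequality, because $\gamma(z)\le\gamma(x)+d(x,z)$ implies
$$1+\frac{d(x,y)}{\gamma(x)}\le\Big(1+\frac{d(x,z)}{\gamma(x)}\Big)\Big(1+\frac{d(z,y)}{\gamma(z)}\Big).$$
By (4), the metric $\min\{J,1\}$ is at most $d'$ on $C_i$. Applying Theorem 1 to this metric gives $\min\{J,1\}\le1/\sqrt w<1$. Hence $d(x,y)\le\theta\gamma(x)$ for all $x,y\in C_i$. Choose $x$ with $\gamma(x)=g_i$ and use the triangle inequality. ∎

For $k=2$, both $g_i$ equal the gap. Then (3) reads $\sqrt{w(\Gamma,d')}\le1+\sqrt{w(\Gamma,d)}$, so $W_1(n,2)\le4$. For $k\ge3$, the $g_i$ may differ widely, and we must find how large a difference inseparability allows. Write
$$F(n,k)=\frac{(2n)^{k-2}}{(k-1)^{k-1}}.$$

**Theorem 6.** *In Theorem 5, suppose that $d$ is $t$-inseparable, $k\ge3$ and $w>1$. There are numbers $\mu_1,\dots,\mu_{k-2}\in[2,n/2]$ with $\prod_j\mu_j\le F(n,k)$ such that*
$$\sqrt w\le1+\sqrt t\,\prod_{j=1}^{k-2}\Big(2+(1+4\theta)\sqrt{t\mu_j}\Big).\tag{5}$$

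*Proof.* All distances in this proof refer to $d$. Run single linkage from $\Gamma_0=\Gamma$. That is, for $1\le j\le k-1$, obtain $\Gamma_j$ by merging two closest clusters of $\Gamma_{j-1}$. Their distance is $e_j=g(\Gamma_{j-1},d)$. Choose a pair realizing it and call this pair the $j$-th *link*.

If the merged clusters have sizes $a_j$ and $b_j$, put $\mu_j=2a_jb_j/(a_j+b_j)$. This number lies in $[2,n/2]$. Put also $r_j=\sqrt{2Q(\Gamma_j,d)}$. We have $e_1\le\dots\le e_{k-1}$. The partitions $\Gamma_0,\dots,\Gamma_{k-2}$ are proper, so
$$e_j\le\sqrt t\,r_{j-1}\qquad(1\le j\le k-1).\tag{6}$$

The first $j$ links form a forest on $C_1,\dots,C_k$. Take $x$ and $y$ on opposite sides of the $j$-th merge, and follow the path between their clusters in this forest. Each $C_i$ on the path touches a link of the path, and that link has length at least $g_i$. Charge the diameter of $C_i$ to this link. Each link is charged at most twice, so Theorem 5 gives
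$$d(x,y)\le(1+4\theta)(e_1+\dots+e_j).$$

The merge lowers the weight in $Q$ of the pairs already inside the two clusters. It adds $a_jb_j$ new pairs, each of weight $1/(a_j+b_j)$. Hence
$$r_j^2\le r_{j-1}^2+\mu_j(1+4\theta)^2(e_1+\dots+e_j)^2.$$
Let $P_j=r_0+\dots+r_j$. By (6),
$$r_j\le r_{j-1}+(1+4\theta)\sqrt{t\mu_j}\,P_{j-1},\qquad\text{so}\qquad P_j\le\big(2+(1+4\theta)\sqrt{t\mu_j}\big)P_{j-1}.$$
Every $C_i$ touches some link, so $\max_i g_i\le e_{k-1}\le\sqrt t\,P_{k-2}$. Together with (3) and $P_0=r$, this proves (5).

It remains to bound $\prod_j\mu_j$. Let the two clusters of $\Gamma_{k-2}$ have $a$ and $b$ points, and consist of $\ell$ and $m$ clusters of $\Gamma$ respectively. Then $a+b=n$ and $\ell+m=k$. The product telescopes, and the inequality of arithmetic and geometric means gives
$$\prod_{j=1}^{k-2}\mu_j=2^{k-2}\,\frac{\prod_i|C_i|}{ab}\le2^{k-2}\,\frac{a^{\ell-1}b^{m-1}}{\ell^{\ell}m^{m}}\le\Big(\frac{2n}{k-2}\Big)^{k-2}\varphi(\ell)\varphi(m),$$
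where $\varphi(s)=(s-1)^{s-1}/s^s$ and $\varphi(1)=1$. The function $\log\varphi$ is convex on $[1,\infty)$, since it is continuous and has second derivative $1/(s-1)-1/s>0$. Therefore
$$\varphi(\ell)\varphi(m)\le\varphi(1)\varphi(k-1)=\frac{(k-2)^{k-2}}{(k-1)^{k-1}}.\qquad∎$$

This proof uses inseparability only for $\Gamma$ and its coarsenings. It also suggests the extremal data: each successive gap should be as large as (6) permits.

**Theorem 7.** *Let $k\ge3$, and let $n_1,\dots,n_{k-1}\ge2$ be integers with sum $n-2$. Put $s_j=n_1+\dots+n_j$ and $\mu_j=2s_jn_{j+1}/s_{j+1}$ for $1\le j\le k-2$, with $s_{k-1}=n-2$. Suppose that $t\mu_j\ge1$ for these $j$, and that*
$$V:=t^{k-1}\prod_{j=1}^{k-2}\mu_j=t^{k-1}\,\frac{2^{k-2}\,n_1\cdots n_{k-1}}{n-2}>1.$$
*Then $W_t(n,k)\ge V$, even if $d$ must lie on a line and $d'$ must be Euclidean.*

*Proof.* Define $e_1^2=t$ and $e_{j+1}^2=t\mu_je_j^2$. This sequence is non-decreasing, and $e_{k-1}^2=V>1$. Place sets $C_1,\dots,C_k$ on a line from left to right, leaving a space of length $e_j$ between $C_j$ and $C_{j+1}$. For $i<k$, let $C_i$ have $n_i$ points and diameter $\varepsilon<e_1$. Let $C_k$ consist of two points at distance $1$.

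We check that these data are $t$-inseparable. Let $\Delta$ be a proper partition with gap $g$. It separates two consecutive points, so $g\le e_{k-1}$. The cluster of the rightmost point has diameter at least $1$, so $2Q(\Delta,d)\ge1$. If $g\le e_1$, the width is therefore at most $t$.

Otherwise $e_j<g\le e_{j+1}$ for some $j\le k-2$. Then $C_1\cup\dots\cup C_{j+1}$ lies in one cluster of $\Delta$. This union has $s_{j+1}$ points and contains $s_jn_{j+1}$ pairs of length at least $e_j$. Hence
$$2Q(\Delta,d)\ge\mu_je_j^2=e_{j+1}^2/t,$$
and the width is again at most $t$.

Now put $\rho_i=\operatorname{diam}(C_i)/d(C_i,S\setminus C_i)<1$. Let $d'$ equal $\rho_i$ inside $C_i$ and $1$ between different sets $C_i$. It is an ultrametric, hence Euclidean.

To check (1), take $x\in C_i$. Its distances inside $C_i$ all become equal, and so do its distances to the outside. The ratio of an outside distance to an inside distance was at least $1/\rho_i$, and it becomes exactly $1/\rho_i>1$. So $d'$ is a flattening.

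Finally, for $\Gamma=\{C_1,\dots,C_k\}$,
$$\frac1{w(\Gamma,d')}=\sum_{i=1}^k(|C_i|-1)\rho_i^2\ \longrightarrow\ \rho_k^2=\frac1V\qquad(\varepsilon\to0).\qquad∎$$

The ties in $d'$ are inessential. Condition (2) is linear in the squared distances, so $(d'^2+\eta d^2)^{1/2}$ is also a Euclidean flattening for every $\eta>0$. It keeps every strict comparison at a point strict, and its width tends to that of $d'$ as $\eta\to0$.

Together, the last two theorems answer our question.

**Theorem 8.** *For fixed $k\ge3$ and $t>0$, as $n\to\infty$,*
$$W_t(n,k)=(1+o(1))\;t^{k-1}\,\frac{(2n)^{k-2}}{(k-1)^{k-1}}.$$
*Moreover, for all $k\ge3$ and $n\ge2k$,*
$$\lfloor n/k\rfloor^{k-2}\le W_1(n,k)\le(72n/k)^{k-2}.$$
*Both statements remain true if $d$ must lie on a line and $d'$ must be Euclidean.*

*Proof.* For the lower bounds, take the $n_i$ in Theorem 7 as equal as possible. For fixed $k$ and $t$, its hypotheses hold when $n$ is large, and $V\sim t^{k-1}F(n,k)$. For $t=1$ they always hold. Each $\mu_j$ is the harmonic mean of two numbers that are at least $\lfloor(n-2)/(k-1)\rfloor\ge\lfloor n/k\rfloor$. This gives the second lower bound.

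For the asymptotic upper bound we may assume $w\ge\sqrt n$, so that $\theta=o(1)$. Expand the product in (5) and use $\mu_j\le n/2$ in all terms but the leading one. We get
$$\sqrt w\le(1+o(1))\sqrt{t^{k-1}F(n,k)}+O\big(n^{(k-3)/2}\big).$$

For the uniform upper bound we may assume $w\ge4$. Then $1+4\theta<3.6$. Since $\mu_j\ge2$, each factor in (5) is at most $5.1\sqrt{\mu_j}$, and so $\sqrt w\le\prod_j6\sqrt{\mu_j}$. Thus $w\le36^{k-2}F(n,k)$. The inequality $(k-1)^{k-1}\ge k^{k-2}$ finishes the proof. ∎

For example, an inseparable set of a thousand points on a line can be flattened into three clusters of width about $500$, or into four clusters of width above $10^5$. If the number of parts is unrestricted, the largest width is $2^{\Theta(n)}$.

## 5 From Created Gaps to the Choice of $k$

One might hope to save the procedures of [9] by demanding wider gaps, or by choosing $k$ differently. We show that neither can work. As in Kleinberg's proof [7], the method is to find a common transformation of two inputs with different outputs.

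In this section $f$ may be defined on any class of pseudo-distances on $S$ that is closed under scaling and contains the ultrametrics. The Euclidean distances are one such class. The axioms are required only within the class. We need just one property of $k$-means.

**Definition 4.** A function $f$ *respects gaps* if there is $M\ge1$ with the following property. Whenever a partition $\Delta$ satisfies $2\le|\Delta|\le|f(d)|$, and its gap exceeds $M$ times every distance inside its clusters, $f(d)$ refines $\Delta$.

**Theorem 9.** *Suppose that $Q(f(d),d)$ is always at most $\alpha$ times the $k$-means optimum for $k=|f(d)|$, where $1\le\alpha<\infty$ may depend on $n$. Then $f$ respects gaps.*

*Proof.* Let $D$ be the largest distance inside a cluster of $\Delta$. Some refinement of $\Delta$ has $|f(d)|$ clusters, and it costs at most $nD^2/2$. A partition that does not refine $\Delta$ costs at least $g(\Delta,d)^2/n$. So $M=n\sqrt\alpha$ suffices. ∎

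The same reasoning covers approximations of $k$-median and $k$-center on metrics. Single, average and complete linkage respect gaps with $M=1$ under any stopping rule, since they finish all merges inside the clusters of $\Delta$ before making any other.

We first adopt the convention of [9] that clusters have at least two points. Neither richness nor scale-invariance is then needed.

**Theorem 10.** *A relatively consistent function that respects gaps and never returns a singleton cluster never returns more than two clusters. This holds even if consistency is required only for transformations that do not lower the smallest distance.*

*Proof.* Suppose that $\Gamma=f(d_0)$ has at least three clusters. Let $\varepsilon$ and $L$ be the smallest and largest distances between distinct points under $d_0$. Choose $C\in\Gamma$ and put $R=S\setminus C$.

For $H\ge L$, let $v_H$ be the ultrametric equal to $\varepsilon$ inside the clusters of $\Gamma$, to $L$ between clusters contained in $R$, and to $H$ between $R$ and $C$. It is a relative consistency transformation of $d_0$ for $\Gamma$. Hence
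$$f(v_H)=\Gamma\qquad(H\ge L).\tag{7}$$

Put $T=2ML$ and $H=2MTL/\varepsilon$, and pick $c\in C$. Obtain the ultrametric $d$ from $v_H$ by raising the distances between $c$ and the other points of $C$ to $T$. There are three cases.

1. If $|f(d)|\ge3$, then $f(d)$ refines $\{R,C\setminus\{c\},\{c\}\}$, because $T>ML$. So it contains a singleton.
2. If $|f(d)|=2$, then $f(d)=\{R,C\}$, because $H>MT$. But $v_H$ is a relative consistency transformation of $d$ for this partition, contrary to (7).
3. If $f(d)=\{S\}$, compare $d$ with $v_L\le d$. Seen from $R$, the distances $(\varepsilon,L,H)$ become $(\varepsilon,L,L)$. Seen from $C$, the distances $(\varepsilon,T,H)$ become $(\varepsilon,\varepsilon,L)$, and $L/\varepsilon\le H/T$. So $v_L$ is a flattening of $d$, again contrary to (7).

Every pseudo-distance used here has smallest distance $\varepsilon$. ∎

Allowing singletons does not rescue the axiomatic system.

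**Theorem 11.** *For $n\ge6$, no function that respects gaps is scale-invariant, relatively consistent and range-$3$ rich.*

*Proof.* Suppose that $f$ is such a function. Let $\Gamma=f(d_0)$ be proper, and let $\Lambda$ be the ratio of the largest to the smallest distance under $d_0$. Consider an ultrametric that is constant inside each cluster of $\Gamma$, with gap at least $\Lambda$ times each of these constants. A suitable multiple of it is a relative consistency transformation of $d_0$. So $f$ maps it to $\Gamma$.

Take a proper partition $\{A,B,C\}$ with $C=\{c_1,c_2\}$, and put $R=A\cup B$. By richness, the observation applies to both $\{A,B,C\}$ and $\{R,C\}$. Choose $s$ larger than $M$ and than both values of $\Lambda$, and let $d=u(1,s,s^2,s^4)$.

In the table, the second column follows from Definition 4. The third column is a relative consistency transformation of $d$ for $f(d)$. The fourth column follows from the observation.

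| Number of clusters of $f(d)$ | $f(d)$ | $d'$ | $f(d')$ |
|---|---|---|---|
| $1$ | $\{S\}$ | $u(1,s,1,s^2)$ | $\{A,B,C\}$ |
| $2$ | $\{R,C\}$ | $u(1,s,1,s^4)$ | $\{A,B,C\}$ |
| $3$ | $\{R,\{c_1\},\{c_2\}\}$ | $u(1,1,s^2,s^4)$ | $\{R,C\}$ |
| at least $4$ | refines $\{A,B,\{c_1\},\{c_2\}\}$ | $u(1,s^4,s^2,s^4)$ | $\{A,B,C\}$ |

In every row $f(d')\ne f(d)$, a contradiction. ∎

## 6 Pointwise Cluster Separation

Beyond relative consistency and scale-invariance, the obstruction involves three demands: that $f$ respect gaps, that it can return three clusters, and that it be defined on unclusterable data too. We show that dropping any one of them is enough.

The tool is a separation condition tested at each point separately. For $\lambda=1$ it defines the clusters of Apresjan [1], and it is the strict separation of Balcan, Blum and Vempala [3]. The nesting property below is classical.

**Definition 5.** Let $\lambda\ge1$. A set $A\subseteq C$ with at least two points is *$\lambda$-isolated in $C$* if $d(x,z)>\lambda\,d(x,y)$ for all $x,y\in A$ and $z\in C\setminus A$. When $C=S$, we call it *$\lambda$-isolated*. In particular, $S$ is $\lambda$-isolated.

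**Theorem 12.** *Any two $\lambda$-isolated sets are nested or disjoint. If $d'$ is a flattening of $d$ on $C$, then every set that is $\lambda$-isolated in $C$ under $d'$ is so under $d$.*

*Proof.* Suppose that isolated sets $A,B$ have points $x\in A\cap B$, $y\in A\setminus B$ and $z\in B\setminus A$. Then $d(x,z)>d(x,y)>d(x,z)$, which is absurd.

For the second claim, let $x,y,z\in C$ be distinct, with $d'(x,z)>\lambda d'(x,y)$. Condition (1) rules out $d(x,z)\le d(x,y)$. It then gives $d(x,z)/d(x,y)\ge d'(x,z)/d'(x,y)>\lambda$. ∎

By nesting, the common refinement of two partitions into $\lambda$-isolated sets is again such a partition. So there is a finest one, which we denote by $f_\lambda(d)$. An isolated set consists of any one of its points together with that point's nearest neighbours. Hence the following algorithm computes $f_\lambda$ in polynomial time.

> **Algorithm 1.**
> 1. For each $x\in S$ and $2\le j\le n$, test whether $x$ and its $j-1$ nearest neighbours form a $\lambda$-isolated set. Keep the sets that do.
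> 2. Process the kept sets $A$ by increasing size. If the maximal kept proper subsets $B$ of $A$ cover $A$, let $\Pi(A)$ be the union of their partitions $\Pi(B)$. Otherwise let $\Pi(A)=\{A\}$.
> 3. Return $\Pi(S)$.

**Theorem 13.** *On all pseudo-distances, $f_\lambda$ is scale-invariant, relatively consistent and range-$k_x$ rich for every $k_x$.*

*Proof.* Scale-invariance is immediate. A given partition without singletons is returned when distances equal $1$ inside its clusters and $2\lambda$ between them.

Let $d'$ be a relative consistency transformation of $d$ for $\Gamma=f_\lambda(d)$. The clusters of $\Gamma$ stay isolated, so $f_\lambda(d')$ refines $\Gamma$. Take $A\in f_\lambda(d')$, with $A\subseteq C\in\Gamma$. By Theorem 12, $A$ is isolated in $C$ under $d$. Since $C$ is isolated in $S$ under $d$, so is $A$. But $\Gamma$ is the finest partition into such sets, so $f_\lambda(d')=\Gamma$. ∎

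With at most two clusters, we can also keep exact $k$-means optimality.

**Theorem 14.** *Let $n\ge6$. A scale-invariant, relatively consistent, range-$k_x$ rich function that always returns a $k$-means optimum for its chosen $k$ exists if and only if $k_x\le2$. This holds for Euclidean distances, for metrics and for pseudo-distances. It also holds if any finite approximation factor is allowed.*

*Proof.* Theorems 9 and 11 exclude $k_x\ge3$.

For the converse, put $\lambda=\sqrt{2n}$. Return a bipartition into $\lambda$-isolated sets if one exists, and $\{S\}$ otherwise. Such a bipartition is unique, because two different bipartitions contain clusters that meet without being nested.

Scale-invariance and range-$2$ richness follow as in Theorem 13. A returned bipartition stays isolated under its transformations. By Theorem 12, no such bipartition can appear when the output was $\{S\}$. So the function is relatively consistent.

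It remains to show that a returned bipartition $\Gamma$ is optimal. Let $\Delta$ be another bipartition, and let $Z$ be the union of those clusters of $\Delta$ that meet both clusters of $\Gamma$. Then $Z\ne\emptyset$. Write $r(x)$ for the largest distance from $x$ within its cluster of $\Gamma$.

Each $x\in Z$ shares its cluster of $\Delta$ with a point at distance more than $\lambda r(x)$. So the clusters making up $Z$ cost more than
$$\frac{\lambda^2}{2n}\sum_{x\in Z}r(x)^2=\sum_{x\in Z}r(x)^2.$$
This sum bounds the contribution to $Q(\Gamma,d)$ of all pairs meeting $Z$. The other pairs lie in $S\setminus Z$. If this set is non-empty, it is a single cluster of $\Delta$ contained in a cluster of $\Gamma$, so its pairs weigh at least as much in $Q(\Delta,d)$ as in $Q(\Gamma,d)$. Hence $Q(\Delta,d)>Q(\Gamma,d)$. ∎

Finally, the guiding idea of [9], that the axioms should hold on clusterable data, survives with a corrected test for subclusters. The function must then be left undefined on other data, instead of returning one cluster.

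**Theorem 15.** *Call $d$ clusterable if $f_1(d)$ is a variational separation. Clusterable data are closed under scaling and under relative consistency transformations for $f_1(d)$. On these data, $f_1$ is scale-invariant and relatively consistent, attains every proper partition, and returns the $k$-means optimum for its chosen $k$.*

*Proof.* A relative consistency transformation preserves $f_1(d)$ by Theorem 13. It cannot decrease the gap of this partition or increase its cost, so the partition remains a variational separation, and hence optimal. Scaling changes neither the output nor its width. A given proper partition is attained with distance $1$ inside its clusters and $n$ between them. ∎

## 7 Conclusions

Relative consistency cannot create a separation that is measured from each point separately. It can create one that is measured against the total $k$-means cost. For metric data with no variational separation, the created width is at most $4$ for two parts, and its maximum is asymptotically $(2n)^{k-2}/(k-1)^{k-1}$ for fixed $k\ge3$. For pseudo-distances it is unbounded already on five points.

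The cause is that flattening can rescale a distant group independently of the rest. The same freedom prevents any rule for choosing $k$ from making $k$-means satisfy the relative axioms on all data once three clusters are required. Test data generated by these transformations should therefore start from clusters that pass a pointwise test, as in Theorem 15.

Our Euclidean flattenings may use up to $n-1$ dimensions. We have not determined the widest gap when the original and flattened data must lie in the same space of fixed dimension, nor the exact value of $W_1(n,2)$.
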